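# Optimal Coupling of Extended Spatially Coupled Systems: Random EXIT Tunnels and Tower-Type Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeuchi's extended spatially coupled (SC) systems have scalar states and multivariate update functions. We ask what threshold their density evolution can reach when the coupling matrix is chosen freely. For nondecreasing Lipschitz updates, with the threshold measured by an additive offset, the optimum at vanishing rate loss is exactly the point where a *random* tunnel opens in the EXIT chart. Periodic chains approach this optimum. We then construct one artificial system, twice continuously differentiable and strictly increasing, for which translation-invariant couplings stay a fixed distance from the optimum, whatever their window, dimension and seed set. For this system, bringing both the gap and the rate loss below $\epsilon$ requires at least a tower of twos of height $c\log(1/\epsilon)$ sections, and as many iterations.

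## I. Introduction

Kudekar, Richardson and Urbanke [2] showed that, on the erasure channel, a terminated chain of LDPC ensembles can be decoded iteratively up to the maximum-a-posteriori (MAP) threshold of its component. For recursions built from two univariate functions, a potential governs this saturation [3], [4]. Takeuchi [1] extended the class to multivariate functions, kept the rectangular coupling window, and observed that the threshold may then differ from the MAP threshold. Without that benchmark, there is no reason to expect the rectangular window to be the best choice. We determine the best threshold over all couplings, and bound the size of the couplings that approach it.

Let $\varphi:[0,1]^d\to\mathbb R$ and $\psi:[0,1]^{\tilde d}\to\mathbb R$ be Lipschitz and nondecreasing in each argument. States are scaled so that $0$ is the initial value and $1$ is the target. For a probability measure $\mu$ on $[0,1]$, put
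$$\Phi(\mu)=\int\varphi\,d\mu^{\otimes d},\qquad \Psi(\mu)=\int\psi\,d\mu^{\otimes\tilde d}.$$
We write $\Phi(V\mid X)$ for $\Phi$ evaluated at the conditional law of $V$ given $X$. Both functionals are monotone in the stochastic order. Fix $K\ge1$ such that both are $K$-Lipschitz for the 1-Wasserstein distance $\mathsf W$, and hence for the total variation distance $\|\cdot\|$.

A *coupling* is a finite nonnegative matrix $A$ of total mass one, without zero rows or columns, together with a set $S$ of columns called *seeds*. Rows and columns are the *sections*, and $N$ is their total number. Let $(\boldsymbol l,\boldsymbol m)$ be a random edge with law $A$. The seed fraction $\rho=\mathbb P(\boldsymbol m\in S)<1$ measures the rate loss. The density-evolution (DE) equations at *offset* $\lambda\in\mathbb R$ are
$$u_l(i+1)=\big[\Phi(v_{\boldsymbol m}(i)\mid \boldsymbol l=l)+\lambda\big],\tag{1}$$
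$$v_m(i)=\big[\Psi(u_{\boldsymbol l}(i)\mid \boldsymbol m=m)+\lambda\big],\qquad m\notin S.\tag{2}$$
Here $[\cdot]$ clips to $[0,1]$, $u_l(0)=0$, and $v_m(i)=1$ for $m\in S$. The offset plays the role of a channel parameter.

By induction, all states are nondecreasing in $i$ and in $\lambda$. The coupling *succeeds* in $I$ iterations if all states equal $1$ at $i=I$. Convergence to $1$ at one offset implies success at every larger offset, so requiring finite $I$ does not change thresholds.

A coupling is *translation invariant* if its rows and columns are indexed by a finite abelian group and $A_{lm}$ depends only on $m-l$. The seed set is unrestricted. The system of [1] has $\lambda=0$, the best fixed point as its target, the group $\mathbb Z_L$, $\boldsymbol m-\boldsymbol l$ uniform on $\{0,\dots,W-1\}$, and $S=\{0,\dots,W-2\}$.

Our answer is expressed in the extrinsic information transfer (EXIT) chart. A *staircase* $\gamma$ is a path from $(0,0)$ to $(1,1)$ made of finitely many rightward and upward segments. For $u,v\in(0,1]$, let $V_\gamma(u)$ be its height when it first reaches abscissa $u$. Let $U_\gamma(v)$ be its abscissa when it first reaches height $v$.

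A *random tunnel of width* $\delta\in\mathbb R$ is a random staircase $\gamma$ with two auxiliary random variables $X,Y$, all taking finitely many values, such that almost surely
$$\Phi(V_\gamma(u)\mid X)\ge u+\delta,\qquad \Psi(U_\gamma(v)\mid Y)\ge v+\delta\qquad\text{for all }u,v\in(0,1].\tag{3}$$
For deterministic $\gamma$ and $\delta>0$, this is the usual open tunnel between the two EXIT curves. Let $\Delta$ be the supremum of the widths of random tunnels. Define $\operatorname{tow}(0)=1$ and $\operatorname{tow}(r+1)=2^{\operatorname{tow}(r)}$, rounding noninteger heights down.

**Theorem 1.** *Let $\varphi,\psi$ be nondecreasing and Lipschitz.*

1. *If a coupling with seed fraction $\rho$ succeeds at offset $\lambda$, then $\lambda\ge-\Delta-K\rho$.*
2. *For every $\epsilon\in(0,1)$ there is a cell of at most $\operatorname{tow}(CK/\epsilon)$ sections, with $C$ absolute, having the following property. For every $L\ge5$, a terminated periodic chain of $L$ cells, each linked only to its neighbors, succeeds at $\lambda=-\Delta+\epsilon$ with $\rho\le4/L$.*

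Thus $-\Delta$ is the optimal threshold at vanishing rate loss. It can be approximated by a finite-dimensional problem. The proof shows that restricting $\gamma$ to the grid of mesh $1/k$, and $X,Y$ to $4^k$ values, lowers $\Delta$ by at most $K/k$.

The couplings in Theorem 1 are irregular and enormous. In general, neither feature can be avoided.

**Theorem 2.** *There are a $C^2$ function $\varphi:[0,1]^4\to[0,1]$ with positive partial derivatives and constants $c,\epsilon_0>0$ such that, with $\psi(u)=u$, we have $\Delta=0$ and the following holds. If a coupling succeeds in $I$ iterations at an offset $\lambda\ge0$, and $\lambda+\rho\le\epsilon$ for some $\epsilon\in(0,\epsilon_0]$, then*

1. *$\min(N,I)\ge\operatorname{tow}(c\log(1/\epsilon))$;*
2. *the coupling is not translation invariant.*

For this system and large $N$, the best value of $\lambda+\rho$ with $\lambda\ge0$ and at most $N$ sections therefore lies between $e^{-C\log^*N}$ and $C/\log^*N$. Here $\log^*$ is the iterated logarithm. For conventional systems, in contrast, a rectangular window of width inversely proportional to the energy gap suffices [3]. We do not determine the exact height of the tower.

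The analyses in [3], [4], and recent extensions to other edge spreadings [5] and to higher-dimensional lattices [6], rely on a potential. We know of no earlier characterization of the optimal coupling for systems without one. We take only the model from [1], and do not use its potential criterion.

Several of the ideas have precedents elsewhere. Dependence on the window resembles noise-dependent selection in global games [7]. Condition (3) is a many-level, nonlinear relative of the sequential obedience condition of Morris, Oyama and Takahashi [8] for binary-action games. The random times in Lemma 2 are due to Jakobsen [9], and were used in [10] to hide the order of moves in a game. Lemma 5 adapts the strategy of Moore's tower bound for Følner sets of Thompson's group [11] to invariance in a weak metric.

Section II relates the results to bit-interleaved coded modulation with iterative decoding (BICM-ID). Sections III and IV contain the proofs.

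## II. Application

### A. Spatially Coupled BICM-ID

The EXIT model of SC BICM-ID in [1] has $\psi(u)=u$ and $\varphi=f(g(v_1),\dots,g(v_d))$. Here $f$ and $g$ describe the demodulator and the decoder, and each symbol carries $d+1$ bits.

Every rational coupling matrix defines an interleaver for this model. Route a fraction $A_{lm}$ of all bits from code section $m$ to modulation section $l$, permute randomly within sections, and fill the seeds with training bits. Rationality is no restriction, because a small increase of $\lambda$ compensates for a sufficiently small change of $A$. Theorem 1 thus gives the limit of such interleavers within the EXIT model. The system in Theorem 2 has the same form, but we do not claim that it comes from a physical demodulator.

### B. EXIT Chart Analysis

As a check, we recover the area rule. For erasure extrinsic channels, $f$ is an average over erasure patterns and so is affine in each argument. With $f_0(z)=f(z,\dots,z)$, this gives $\Phi(\mu)=f_0(\int g\,d\mu)$, and the DE is a conventional recursion. Assume that $f_0$ and $g$ are smooth and strictly increasing, that $f_0(g(0))\ge0$, and that $f_0(g(1))=1$. Then $\Delta\le0$, by (3) at $u=1$.

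**Proposition 1.** *In this setting, $\Delta=0$ implies that $1$ is a global minimizer on $[0,1]$ of the conventional potential $P(v)=\int_0^v\{t-f_0(g(t))\}\,dg(t)$.*

*Proof.* Fix $v_0$, and put $z_0=g(v_0)$ and $u_0=f_0(z_0)$. A staircase divides $[u_0,1]\times[v_0,1]$ into two parts. Measuring them with $du\,dg(v)$ gives
$$\int_{u_0}^1\{g(V_\gamma(u))-z_0\}\,du+\int_{v_0}^1\{U_\gamma(v)-u_0\}\,dg(v)\le(1-u_0)(g(1)-z_0).$$
Take expectations along tunnels whose widths tend to zero. By (3) and Fatou's lemma, the inequality persists with $f_0^{-1}(u)$ in place of $g(V_\gamma(u))$ and $v$ in place of $U_\gamma(v)$. The first integral then equals $\int_{v_0}^1\{1-f_0(g(v))\}\,dg(v)$, and the inequality becomes $P(1)\le P(v_0)$. ∎

Wide rectangular windows approach the target whenever it is the unique global minimizer of $P$ [3, Theorem 1]. Apart from ties, irregular coupling therefore gains nothing in the conventional class.

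## III. Proof of Theorem 1

### A. Sketch

In a successful run, the states at the two ends of an edge trace a staircase. Conditioning on either end gives (3), up to the effect of the seeds.

For the construction, we label each section with the times at which its state will rise. Two neighbors must rise in the order prescribed by a staircase, while the times of either one must reveal almost nothing about that order. We remove the few sections where this fails and redirect their edges to the previous cell.

### B. The Converse

For a successful coupling, let $\gamma_{lm}$ be the staircase through
$$(0,0),\ (u_l(0),v_m(0)),\ (u_l(1),v_m(0)),\ (u_l(1),v_m(1)),\ \dots,\ (1,1),$$
and put $\gamma=\gamma_{\boldsymbol{lm}}$.

**Lemma 1.** *For all $u,v\in(0,1]$, all rows $l$ and all columns $m\notin S$,*
$$\Phi(V_\gamma(u)\mid\boldsymbol l=l)+\lambda\ge u,\qquad\Psi(U_\gamma(v)\mid\boldsymbol m=m)+\lambda\ge v.$$

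*Proof.* Choose $i$ with $u_l(i)<u\le u_l(i+1)$. Then $V_{\gamma_{lm}}(u)=v_m(i)$ for every neighbor $m$, and (1) gives the first inequality. Similarly, set $v_m(-1)=0$ and choose $i$ with $v_m(i-1)<v\le v_m(i)$. Then $U_{\gamma_{lm}}(v)=u_l(i)$, and (2) applies. ∎

Take $X=\boldsymbol l$. Take $Y=\boldsymbol m$ if $\boldsymbol m\notin S$, and otherwise draw $Y$ independently from the law of $\boldsymbol m$ given $\boldsymbol m\notin S$. Then
$$\operatorname{law}(\gamma\mid Y=m)=(1-\rho)\operatorname{law}(\gamma\mid\boldsymbol m=m)+\rho\operatorname{law}(\gamma\mid\boldsymbol m\in S).$$
By Lemma 1, this is a tunnel of width $-\lambda-K\rho$. Part 1 follows.

### C. The Construction

For fixed $k$, the existence statement below is in [9]. We give a short proof that also controls the dependence on $k$.

**Lemma 2.** *For $k\ge2$ there are $R\le\operatorname{tow}(Ck)$ and random integers $1\le T_1<\dots<T_{2k}\le R$ such that the laws of all subtuples $T_J$, $|J|=k$, lie within total variation $\eta=1/(4k^2)$ of a common law.*

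*Proof.* Fix one $k$-set $J_0$. We have
$$\sum_J\|\operatorname{law}(T_J)-\operatorname{law}(T_{J_0})\|=\max_{(f_J)}\ \mathbb E\sum_J\{f_J(T_J)-f_J(T_{J_0})\},$$
where the $f_J$ map $k$-subsets of $\{1,\dots,R\}$ to $[0,1]$. By the minimax theorem, it suffices to find, for each family $(f_J)$, a deterministic $T$ making the last sum at most $\eta$.

Color each $k$-subset $B$ by the vector $(\lfloor4^kf_J(B)/\eta\rfloor)_J$. There are at most $(4^k/\eta+1)^{4^k}$ colors. Ramsey's theorem, with the Erdős–Rado bound [12], gives an $R\le\operatorname{tow}(Ck)$ for which some $2k$-set has all its $k$-subsets of one color. For this set, each of the at most $4^k$ terms is at most $\eta4^{-k}$. ∎

*Discretization.* Let $\lambda=-\Delta+\epsilon$ and $k=\lceil6K/\epsilon\rceil$, and take a tunnel of width $\Delta-\epsilon/2$. List, in their order along $\gamma$, the $2k$ events at which a coordinate first reaches one of $1/k,\dots,1$. Let $J\subset\{1,\dots,2k\}$ be the positions of the abscissa events.

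Let $y_j(J)$ be $1/k$ times the number of elements of $J^c$ preceding the $j$th element of $J$. Then $y_j(J)=\lfloor kV_\gamma(j/k)\rfloor/k$, and $y_j(J^c)$ is related to $U_\gamma$ in the same way. Hence
$$\Phi(y_j(J)\mid X)+\lambda\ge\frac{j+2K}{k},\qquad\Psi(y_j(J^c)\mid Y)+\lambda\ge\frac{j+2K}{k}.\tag{4}$$
These conditions involve only the conditional laws of $J$ given $X$ and given $Y$. By Carathéodory's theorem, we may assume that $X$ and $Y$ each take at most $4^k$ values.

*One cell.* Take $T$ from Lemma 2, independent of $(J,X,Y)$, and define the labels
$$\boldsymbol l=(X,T_J),\qquad\boldsymbol m=(Y,T_{J^c}).$$
Let $\hat u_l(t)$ be $1/k$ times the number of times in the label $l$ that are at most $t$. Define $\hat v_m(t)$ likewise. If $t$ is the $j$th time of $\boldsymbol l$, then
$$\hat v_{\boldsymbol m}(t-1)=y_j(J),\tag{5}$$
and the symmetric identity holds for columns.

The law of $(J,X,T_J)$ is within $\eta$ of the product of $\operatorname{law}(J,X)$ and the common law in Lemma 2. Therefore
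$$\mathbb E\|\operatorname{law}(J\mid\boldsymbol l)-\operatorname{law}(J\mid X)\|\le2\eta.$$
Call a row *bad* if this distance exceeds $1/k$, and *good* otherwise. Then $\mathbb P(\boldsymbol l\text{ bad})\le1/(2k)$. Classify columns in the same way, using $Y$. A cell consists of the good rows and columns. Their number is at most $2\cdot4^kR^k$, as required.

*The chain.* Join row $l$ of a cell to column $m$ of the same, the previous and the next cell with respective weights
$$\begin{aligned}A^0_{lm}&=\mathbb P(\boldsymbol l=l,\ \boldsymbol m=m),\\A^-_{lm}&=\mathbb P(\boldsymbol l=l,\ \boldsymbol m\text{ bad})\,\mathbb P(\boldsymbol m=m\mid\boldsymbol m\text{ good}),\\A^+_{lm}&=\mathbb P(\boldsymbol l=l\mid\boldsymbol l\text{ good})\,\mathbb P(\boldsymbol l\text{ bad},\ \boldsymbol m=m).\end{aligned}$$
Keep $L$ cells, drop any isolated sections of the first cell, and seed the columns of the first two cells. The total weight is at least $L/2$, and the columns of one cell have weight at most one. After normalization, $\rho\le4/L$.

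Consider a section outside the first cell. Its former edges to bad sections now lead to the previous cell, with the same total weight. Its edges to the next cell carry at most a fraction $1/k$ of its weight.

The rows of the first cell see only seeds. They reach $1$ in one iteration, by (4) with $j=k$. Suppose that some cell is at $1$ from iteration $i_0$ on. We show by induction on $t$ that, at iteration $i_0+t$, the states of the following cell are at least $\hat u_l(t)$ and $\hat v_m(t)$.

This is trivial for $t=0$. Among the rows, only one whose $j$th time equals $t$ needs checking. Ignoring its edges to the next cell costs at most $K/k$ in (1). By (5) and the induction hypothesis, its remaining input law dominates that of $y_j(J)$ given $\boldsymbol l=l$. Since the row is good, conditioning on $X$ instead costs at most another $K/k$. So (4) gives $u_l(i_0+t)\ge j/k$. The same argument applies to unseeded columns.

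At $t=R$ this cell has reached $1$. Induction over the cells proves Part 2. ∎

## IV. Proof of Theorem 2

### A. Sketch

We design $\varphi$ so that, near the optimum, almost every edge must follow one of six curves in the EXIT chart. The trajectories of neighboring sections are then related by six fixed diffeomorphisms. These can approximate the elements of Thompson's group, which forces the tower. They also generate a nonamenable group, which rules out translation invariance.

Below, $C$ and $c$ are positive constants that may change from line to line. They never depend on the coupling.

### B. The System

Let $\mathcal G$ be the group of increasing $C^\infty$ diffeomorphisms of $\mathbb R$ that are affine near $-\infty$ and near $+\infty$. Conjugation by $\chi(x)=\frac12+\frac1\pi\arctan x$ makes them $C^\infty$ diffeomorphisms of $[0,1]$, as one sees in the coordinate $1/x$. We use the same letter for a map and its conjugate.

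Choose $a_1,a_2\in\mathcal G$, supported in $[0,1]\subset\mathbb R$, that generate a free group of rank two. The existence of such pairs is standard (cf. [13]), and the argument is short. Given a reduced word $s_n\cdots s_1$ and a point $x_0$, start from identity maps and make the points $x_j=s_j(x_{j-1})$ distinct one at a time. Since the word is reduced, the earlier steps do not use the value of $s_j$ at $x_{j-1}$. An arbitrarily small change near that point therefore makes $x_j$ new. Treat the countably many words in disjoint subintervals, with perturbations decaying fast enough in $C^\infty$.

Mollify $b_0(x)=\max(x,2x)$ to obtain $b\in\mathcal G$ with $b\ge b_0$, and with equality for $|x|\ge1$. On $\mathbb R$, put
$$e_1(x)=x+1,\quad e_2=b+1,\quad e_3=b/2+1,\quad e_4=a_1+2,\quad e_5=a_2+2.$$
Each of these moves every point up by at least one. Let $h_0=\mathrm{id}$ and $h_\alpha=e_\alpha\circ h_{\alpha-1}$. The group $\Gamma$ generated by $h_1,\dots,h_5$ contains $x+1$, $2x$, $b$, $a_1$ and $a_2$.

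Now work on $[0,1]$. For a small $\tau>0$, set $p_0=1-5\tau$ and $p_1=\dots=p_5=\tau$. Define
$$H=\sum_\alpha p_\alpha h_\alpha^{-1},\qquad k_\alpha=H\circ h_\alpha,\qquad\mu_u=\sum_\alpha p_\alpha\delta_{k_\alpha(u)}.$$
The six curves $v=k_\alpha(u)$ have three properties:

- **(P1)** $\sum_\alpha p_\alpha k_\alpha^{-1}(v)=v$.
- **(P2)** $k_{\alpha+1}(u)-k_\alpha(u)\ge c\theta^2$ for $u\in[\theta,1-\theta]$.
- **(P3)** The functions $k_\alpha^{-1}$ are linearly independent.

The first is immediate. For (P2), note that on $\mathbb R$ we have $h_{\alpha+1}\ge h_\alpha+1$, the relevant values are $O(1/\theta)$, and $\chi'\ge c\theta^2$ there. For (P3), the maps $h_\alpha^{-1}$ are distinct increasing affine maps for large $x$. The derivatives of $\chi(h_\alpha^{-1}(x))$ are then rational functions with distinct complex poles.

Let $\mathcal Mf(u)=\int f\,d\mu_u=\sum_\alpha p_\alpha(f\circ H)(h_\alpha(u))$. Fix $\tau$ so small that a Neumann series inverts $\mathcal M$ on $C^0[0,1]$ and on $C^2[0,1]$, and that $g=\mathcal M^{-1}\mathrm{id}$ has positive derivative. All $k_\alpha$ fix the endpoints, so $g(0)=0$ and $g(1)=1$. With $\xi_n(s)=\cos(\pi ns)$, define
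$$q_n(v,v')=\mathcal M^{-1}(s\xi_n)(v)-g(v')\,\mathcal M^{-1}\xi_n(v),$$
$$\varphi(v_1,\dots,v_4)=\frac14\sum_{j=1}^4g(v_j)-\kappa\sum_{n\ge0}\frac{q_n(v_1,v_2)\,q_n(v_3,v_4)}{(n+1)^6}.$$
Since $\|q_n\|_{C^2}\le C(n+1)^2$, the series converges in $C^2$. Fix $\kappa>0$ so small that all partial derivatives of $\varphi$ are positive.

For a probability measure $\mu$, write $\bar g=\int g\,d\mu$ and $\Lambda f=\int\mathcal M^{-1}f\,d\mu$. Then
$$\Phi(\mu)=\bar g-\kappa Q(\mu),\qquad Q(\mu)=\sum_{n\ge0}\frac{\{\Lambda((s-\bar g)\xi_n)\}^2}{(n+1)^6}.\tag{6}$$
For $\mu=\mu_u$ we have $\Lambda f=f(u)$, so $\bar g=u$, $Q=0$ and $\Phi(\mu_u)=u$. In particular, $\varphi(0,\dots,0)=0$ and $\varphi(1,\dots,1)=1$, whence $\Delta\le0$. Conversely, choose $\alpha$ with law $p$ and let $\gamma$ be a fine staircase along $k_\alpha$. By (P1), this gives tunnels whose widths tend to zero. Thus $\Delta=0$.

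**Lemma 3.** *For every $\mu$, we have $\mathsf W(\mu,\mu_{\bar g})\le CQ(\mu)^{1/18}$.*

*Proof.* Let $f$ be 1-Lipschitz and put $\tilde f=\mathcal Mf-\mathcal Mf(\bar g)$. Then $\tilde f$ is $C$-Lipschitz, $\tilde f(\bar g)=0$, and $\Lambda\tilde f=\int f\,d\mu-\int f\,d\mu_{\bar g}$. For $\theta\in(0,1]$, the function
$$G(s)=\frac{\tilde f(s)(s-\bar g)}{(s-\bar g)^2+\theta^2}$$
is bounded by $C$, is $C/\theta$-Lipschitz, and satisfies $|\tilde f-(s-\bar g)G|\le C\theta$. By Jackson's theorem, a cosine polynomial of degree $\lceil\theta^{-2}\rceil$ approximates $G$ uniformly within $C\theta$. Its coefficients are bounded by $C$. Since $\Lambda$ is bounded on $C^0$ uniformly in $\mu$, (6) yields
$$|\Lambda\tilde f|\le C\theta+C\theta^{-8}\sqrt{Q(\mu)}.$$
Optimize over $\theta$ and apply Kantorovich duality. ∎

### C. Structure of Nearly Optimal Couplings

Fix a coupling as in Theorem 2, with edge staircase $\gamma$. We take $\epsilon_0$ sufficiently close to zero, and call a quantity *small* if it is at most $C\epsilon^c$.

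**Lemma 4.** *Each edge can be assigned a type $\alpha\in\{0,\dots,5\}$ so that, with $D=\max_{(u,v)\in\gamma}|v-k_\alpha(u)|$, the following are small:*
$$\mathbb ED,\qquad\mathbb E\|\operatorname{law}(\alpha\mid\boldsymbol l)-p\|,\qquad\mathbb E\|\operatorname{law}(\alpha\mid\boldsymbol m)-p\|.$$

*Proof.* Let $\mu_u^l$ be the law of $V_\gamma(u)$ given $\boldsymbol l=l$. By Lemma 1 and (6),
$$\sigma_l(u):=\int g\,d\mu_u^l+\lambda-u\ge\kappa Q(\mu_u^l)\ge0,$$
$$\sigma'_m(v):=\mathbb E[U_\gamma(v)\mid\boldsymbol m=m]+\lambda+1_S(m)-v\ge0.$$
Dividing the unit square along $\gamma$ gives $\int g(V_\gamma(u))\,du+\int U_\gamma(v)\,dg(v)=1$. Averaging the same identity over the curves $k_\alpha$ gives $\int u\,du+\int v\,dg(v)=1$. Consequently,
$$\mathbb E\int\sigma_{\boldsymbol l}\,du+\mathbb E\int\sigma'_{\boldsymbol m}\,dg=2\lambda+\rho\le2\epsilon.\tag{7}$$
The map $u\mapsto\mu_u$ is Lipschitz. So Lemma 3 and Jensen's inequality imply
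$$\mathbb E\int\mathsf W(\mu^{\boldsymbol l}_u,\mu_u)\,du\le C\epsilon^{1/18}=:\theta^{10}.$$

Divide $[\theta,1-\theta]$ into intervals with lengths between $\theta^3$ and $2\theta^3$. Choose points $x_1<\dots<x_n$, one in each interval, with $\mathbb E\mathsf W(\mu^{\boldsymbol l}_{x_j},\mu_{x_j})\le\theta^7$. Let $\alpha_j$ index the value $k_{\alpha_j}(x_j)$ nearest to $V_\gamma(x_j)$. By (P2),
$$\mathbb E\|\operatorname{law}(\alpha_j\mid\boldsymbol l)-p\|\le C\theta^5.\tag{8}$$
Markov's inequality and a union bound show that, with probability at least $1-\theta$,
$$|V_\gamma(x_j)-k_{\alpha_j}(x_j)|\le\theta^3\quad\text{for all }j.$$
On this event, $\alpha_j$ is nondecreasing in $j$. Indeed, a decrease would give $V_\gamma(x_{j+1})-V_\gamma(x_j)\le-c\theta^2+C\theta^3<0$.

But (8) gives $\mathbb E(\alpha_n-\alpha_1)\le C\theta^5$. Hence, with probability at least $1-C\theta$, the event holds and all $\alpha_j$ equal $\alpha:=\alpha_1$. Monotonicity of $\gamma$ then gives $D\le C\theta$. This proves the first two claims.

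Finally, $|U_\gamma(v)-k_\alpha^{-1}(v)|\le CD$. Together with (7), (P1) and $g'\ge c$, this shows that
$$\mathbb E\int\Big|\sum_\beta\{\mathbb P(\alpha=\beta\mid\boldsymbol m)-p_\beta\}\,k_\beta^{-1}(v)\Big|\,dv$$
is small. The third claim follows from (P3). ∎

Both ends of every horizontal segment of $\gamma$ are within $D$ of the graph of $k_\alpha$. Therefore
$$\max_i\{u_{\boldsymbol l}(i+1)-u_{\boldsymbol l}(i)\}\le CD.\tag{9}$$

### D. Proof of the Tower Bound

Thompson's group $F$ consists of the increasing piecewise linear homeomorphisms of $[0,1]$ with finitely many breakpoints, all dyadic, and with slopes that are powers of two. It is finitely generated, and it is transitive on increasing tuples of interior dyadic points of any given length [14]. Fix a finite symmetric generating set $\Sigma$.

For nondecreasing functions $T,T':[0,1]\to\mathbb Z$, let $\mathsf d(T,T')$ be the infimum of those $\theta>0$ for which
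$$T(s)\le T'(s')\quad\text{and}\quad T'(s)\le T(s')\qquad\text{whenever }s'\ge s+\theta.$$
This is a pseudometric. For a random $T$ with finitely many realizations, put $\mathsf e(T)=\max_{f\in\Sigma}\mathsf W_{\mathsf d}(T,T\circ f)$. Here $\mathsf W_{\mathsf d}$ is the Wasserstein distance between the laws, with cost $\mathsf d$.

**Lemma 5.** *If $T$ takes values in $\{0,\dots,\operatorname{tow}(r)\}$ and $\mathbb P(T(3/8)<T(5/8))\ge1/2$, then $\mathsf e(T)\ge C^{-r-1}$.*

*Proof.* We have $\mathsf d(T\circ f,T'\circ f)\le\operatorname{Lip}(f^{-1})\,\mathsf d(T,T')$. Thus a word $f$ of length $n$ in $\Sigma$ satisfies
$$\mathsf W_{\mathsf d}(T,T\circ f)\le C^n\mathsf e(T).\tag{10}$$

Write $T[x,y]=T(y)-T(x)$, and let $\ell(z)$ be the least integer $j\ge0$ with $z<3^j$. Define the nondecreasing function
$$\partial T(s)=\ell\Big(T\Big[\frac{1-s}2,\frac{1+s}2\Big]\Big).$$
Then $\mathsf d(\partial T,\partial T')\le2\,\mathsf d(T,T')$. Moreover, $(\partial T)\circ f=\partial(T\circ\hat f)$, where $\hat f\in F$ is given by $\hat f(\frac{1\pm s}2)=\frac{1\pm f(s)}2$. By (10),
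$$\mathsf e(\partial T)\le C\,\mathsf e(T).\tag{11}$$

Let $E(T)$ be the event $3\,T[\frac{10}{32},\frac{22}{32}]>T[\frac6{32},\frac{26}{32}]$. We claim that, for every $n\ge1$,
$$\mathbb P(E(T))\le2/n+C^n\mathsf e(T).\tag{12}$$
Choose $f\in F$ that fixes $\frac7{32}$ and $\frac{25}{32}$ and sends $\frac9{32}$ to $\frac{23}{32}$. The intervals $f^j([\frac9{32},\frac{23}{32}])$, $j\ge0$, are nonoverlapping subintervals of $[\frac7{32},\frac{25}{32}]$. Let $E_j(T)$ be the event that the increment of $T$ on the $j$th interval exceeds $\frac13T[\frac7{32},\frac{25}{32}]$. At most two of these events can hold at once.

If $E(T)$ holds and $\mathsf d(T,T'\circ f^j)<1/32$, then $E_j(T')$ holds. Take for $T'$ a suitably coupled copy of $T$. Then (10) and Markov's inequality give $\mathbb P(E(T))\le\mathbb P(E_j(T))+C^n\mathsf e(T)$ for $j<n$. Averaging over $j$ proves (12).

Say that $T$ *rises* if $T(3/8)<T(5/8)$. If $T$ rises and $E(T)$ fails, then the inner increment in $E(T)$ is positive and the outer one is at least three times as large. Hence $\partial T$ rises.

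Since $\ell(\operatorname{tow}(j+1))\le\operatorname{tow}(j)$, the function $\partial^rT$ takes values in $\{0,1\}$. If it rises, then $E(\partial^rT)$ holds. So whenever $T$ rises, some $E(\partial^jT)$ with $0\le j\le r$ holds. By (11) and (12),
$$\tfrac12\le(r+1)\{2/n+C^{n+r}\mathsf e(T)\}.$$
Taking $n=8(r+1)$ proves the lemma. ∎

*Proof of Part 1.* Let $\mathbf u=(u_{\boldsymbol l}(i))_{i\le I}$ and $\mathbf v=(v_{\boldsymbol m}(i))_{i\le I}$. Here $\mathsf W$ denotes the Wasserstein distance between laws of sequences, with the supremum norm as cost. Put $\omega(h)=\mathsf W(h\circ\mathbf u,\mathbf u)$.

By Lemma 4, conditioning on $\alpha=\beta$ changes the law of $\boldsymbol l$, and that of $\boldsymbol m$, by a small amount. Also $\mathbb E[D\mid\alpha=\beta]$ is small. Hence $\mathsf W(k_\beta\circ\mathbf u,\mathbf v)$ is small for every $\beta$. Applying $H^{-1}$ and comparing with $\beta=0$, we find that $\omega(h_\beta)$ is small.

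The inequalities
$$\omega(h\circ h')\le\operatorname{Lip}(h)\,\omega(h')+\omega(h),\qquad\omega(h^{-1})\le\operatorname{Lip}(h^{-1})\,\omega(h)$$
give $\omega(h)\le C^n\epsilon^c$ for words of length $n$ in $\Gamma$. The map $x\mapsto2^{-n}b(2^nx)$ is a word of length $O(n)$, and it is uniformly within $C2^{-n}$ of $b_0$. Thus
$$\omega(b_0)\le C2^{-n}+C^n\epsilon^c.$$
Taking $n$ to be a suitable multiple of $\log(1/\epsilon)$ shows that $\omega(b_0)$ is small.

Extend the elements of $F$ to $\mathbb R$ by the identity. Removing breakpoints from left to right writes each of them as a product of conjugates of $b_0^{\pm1}$ by dyadic translations. These translations lie in $\Gamma$. So $\omega(f)$ is small for each $f\in\Sigma$, acting through $\chi$.

Put $z_l(i)=[\chi^{-1}(u_l(i))]$. The map $u\mapsto[\chi^{-1}(u)]$ is Lipschitz and carries this action of $F$ to its standard action. Therefore $\mathsf W(f\circ z_{\boldsymbol l},z_{\boldsymbol l})$ is small for $f\in\Sigma$.

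Let $t_0<\dots<t_M$ list $I$ together with all times at which some $z_l$ first reaches or exceeds $3/8$. Then $M\le\min(N,I)$. Define
$$T(s)=\min\{j:z_{\boldsymbol l}(t_j)\ge s\}.$$
The map from $z_{\boldsymbol l}$ to $T$ is 1-Lipschitz from the supremum norm to $\mathsf d$, and it sends $f\circ z_{\boldsymbol l}$ to $T\circ f^{-1}$. Hence $\mathsf e(T)\le C\epsilon^c$.

By (9), with probability at least $1/2$, all increments of $z_{\boldsymbol l}$ are below $1/4$. In that case $T(3/8)<T(5/8)$. Lemma 5 now gives $M\ge\operatorname{tow}(c\log(1/\epsilon))$. ∎

### E. Translation-Invariant Couplings

The last step uses exchangeability, as in the Hewitt–Savage proof of the Choquet–Deny theorem.

*Proof of Part 2.* Suppose that there are successful translation-invariant couplings with $\epsilon\to0$. Fix $n$. Let $l_0$ be uniform, and let $w_1,w_1',\dots,w_n,w_n'$ be independent copies of $\boldsymbol m-\boldsymbol l$, independent of $l_0$. Consider the walk
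$$m_j=l_{j-1}+w_j,\qquad l_j=m_j-w_j'.$$
Each edge of this walk has law $A$. Let $\alpha_j$ and $\alpha_j'$ be the types of $(l_{j-1},m_j)$ and $(l_j,m_j)$, and put $s_j=h_{\alpha_j'}^{-1}h_{\alpha_j}\in\Gamma$. Let $\nu$ be the law of $h_{\beta'}^{-1}h_\beta$ for independent $\beta,\beta'$ with law $p$. Its support contains the identity and generates $\Gamma$.

Lemma 4 and the Markov property give two facts, each up to $o(1)$ in total variation:

- $s_1$ has law $\nu$ and is independent of $l_0$;
- $s_2,\dots,s_n$ are i.i.d. with law $\nu$ and independent of $(l_0,w_1,w_1')$.

Since $k_{\beta'}^{-1}k_\beta=h_{\beta'}^{-1}h_\beta$, Lemma 4 also gives
$$\max_i|u_{l_n}(i)-s_n\cdots s_1(u_{l_0}(i))|\to0$$
in probability. By (9), the values of $u_{l_0}$ become dense in $[0,1]$ in probability. Let $\Pi(l_0,l_n)$ be an element $h$ of the finite set $\operatorname{supp}\nu^{*n}$ that minimizes $\max_i|u_{l_n}(i)-h(u_{l_0}(i))|$. Then $\Pi(l_0,l_n)=s_n\cdots s_1$ with probability $1-o(1)$.

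Fix $B\subset\Gamma$ and let $Z=1\{\Pi(l_0,l_n)\in B\}$. The index group is abelian, so given $l_0$, the variable $Z$ is a symmetric function of the $n$ independent pairs $(w_j,w_j')$. The variables
$$\mathbb E[Z\mid l_0,w_j,w_j']-\mathbb E[Z\mid l_0],\qquad j=1,\dots,n,$$
are the projections of $Z$ onto mutually orthogonal subspaces, and they have equal norms. By Bessel's inequality, each has squared norm at most $1/n$. Taking $j=1$ and letting $\epsilon\to0$ yields
$$\sum_s\nu(s)\big\{\nu^{*(n-1)}(Bs^{-1})-\nu^{*n}(B)\big\}^2\le\frac1n.$$
This holds for all $B$ and $n$. Comparing any $s\in\operatorname{supp}\nu$ with the identity, we obtain
$$\sup_B\big|\nu^{*(n-1)}(Bs^{-1})-\nu^{*(n-1)}(B)\big|\le C/\sqrt n.$$
Thus $\Gamma$ carries asymptotically invariant probability measures, so it is amenable. This is impossible, because $\Gamma$ contains the free group generated by $a_1$ and $a_2$. ∎
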